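# Sharp Worst-Case Rates for the Isotrope Discrepancy of Product Measures in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $D_n$ be the isotrope discrepancy of $n$ independent observations from a planar distribution $\mu$. Suppose that $\mu$ has a bounded density with respect to a product of two compactly supported measures whose distribution functions are Hölder continuous of order $\gamma>0$. We show that $D_n=O(n^{-1/2}(\log\log n)^{3/4})$, almost surely and in the mean. For every $\gamma<\frac12$ we construct such a product measure which attains this order, so that the uniform law of the iterated logarithm fails. For $\gamma\ge\frac12$ that law always holds. If the two factors are merely nonatomic, the best bound valid for all such $\mu$ is $O(n^{-1/2}(\log n)^{3/4})$.

*AMS subject classifications.* Primary 60F15; Secondary 60D05, 60G15.

*Key words and phrases.* Isotrope discrepancy, empirical distributions, product measures, law of the iterated logarithm.

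## 1. Introduction and main results

This paper determines how slowly the isotrope discrepancy of a planar sample can converge when its distribution is dominated by a product measure. Let $\{f_n\}_{n\in\mathbb N}$ be i.i.d. $\mathbb R^2$-valued random variables with distribution $\mu$ and empirical distributions $\mu_n$. Put
$$D_n=D_n(\mu)\equiv\sup_C|\mu_n(C)-\mu(C)|,$$
where $C$ ranges over the convex Borel sets. By the uniform law of the iterated logarithm (L.I.L.) we mean
$$\limsup_{n\to\infty}n^{1/2}(2\log\log n)^{-1/2}D_n=\tfrac12\quad\text{a.s.}\tag{1}$$
For the uniform distribution on the square the L.I.L. goes back to Philipp (1973). For bounded Lebesgue densities of compact support, (1) follows from the central limit theorems of Bolthausen (1978) and Dudley (1978), together with Kuelbs and Dudley (1980).

Stute (1977) studied the much larger class of distributions satisfying
$$\mu\le R\,\nu_1\otimes\nu_2\quad\text{for some }R<\infty\text{ and nonatomic probability measures }\nu_1,\nu_2,\tag{2}$$
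and its analogue in $\mathbb R^k$. He obtained the bound $O((\log n/n)^{1/k})$ for $k\ge3$. In the plane, the argument in his Section 5 gives $O(n^{-1/2}(\log n)^{3/2})$, which leaves open whether (2) implies (1).

Dudley (1982) showed that the L.I.L. fails for convex sets in the three-dimensional cube. It also fails for the lower layers of the square, that is, the sets closed under decreasing either coordinate. For these, with $\lambda$ the uniform distribution, the solution of the up-right matching problem gives
$$\mathbb E\sup_{A\text{ lower layer}}|\lambda_n(A)-\lambda(A)|\asymp n^{-1/2}(\log n)^{3/4};\tag{3}$$
see Shor (1986), Rhee and Talagrand (1988), and Leighton and Shor (1989). More recent work treats rates for log-concave laws (Kur, Dagan and Rakhlin (2019)), and learning and uniform convergence under product-type laws (Harms and Yoshida (2020); Holzman, Moran and Shlimovich (2026)). To my knowledge, the best planar bound available under (2) is the one implied by (3), and no counterexample to (1) satisfying (2) has been published.

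Consider, for $0<\gamma\le1$, the additional condition
$$\nu_1,\nu_2\text{ have compact support, and }\nu_i(I)\le\kappa|I|^\gamma\text{ for some }\kappa\text{ and all intervals }I.\tag{4}$$
However small $\gamma$ may be, this condition replaces the logarithm by an iterated logarithm.

**THEOREM 1.1.** *Suppose that (2) and (4) hold for some $\gamma>0$. Then, almost surely and in the mean,*
$$D_n=O\big(n^{-1/2}(\log\log n)^{3/4}\big).$$

From $\gamma=\frac12$ on, more is true. Let $\log^*n$ be the number of times the logarithm must be applied to $n$ to obtain a value at most 1.

**THEOREM 1.2.** *Suppose that (2) and (4) hold with $\gamma\ge\frac12$. Then $\mathbb ED_n=O(n^{-1/2}\log^*n)$, and (1) holds.*

For $\gamma>\frac12$ this also follows from the usual bracketing argument. The new case is $\gamma=\frac12$, where that argument leads to a divergent integral. Our main example shows that neither the rate in Theorem 1.1 nor the range of $\gamma$ in Theorem 1.2 can be improved.

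**THEOREM 1.3.** *For each $0<\gamma<\frac12$ there is a probability measure $\pi$ on $[0,1]$, with distribution function Hölder continuous of order $\gamma$, such that for $\mu=\pi\otimes\pi$*
$$\liminf_{n\to\infty}n^{1/2}(\log\log n)^{-3/4}D_n>0\quad\text{a.s.}$$
*The same holds with $\mathbb ED_n$ in place of $D_n$. In particular, the left-hand side of (1) is infinite.*

Finally, without (4), Stute's exponent $\frac32$ can be lowered to $\frac34$ and no further. This complement is a short deduction from (3).

**THEOREM 1.4.** *Under (2), $D_n=O(n^{-1/2}(\log n)^{3/4})$ almost surely and in the mean. For each positive sequence $\varepsilon_n\to0$ there is an absolutely continuous probability measure $\pi$ on $[0,1]$ such that, almost surely, $D_n(\pi\otimes\pi)\ge\varepsilon_nn^{-1/2}(\log n)^{3/4}$ for all large $n$.*

**REMARK.** The device of perturbing a curve on $J$ scales by relative amounts $J^{-1/2}$ comes from the matching lower bounds of Ajtai, Komlós and Tusnády (1984) and Shor (1986). The point of Theorem 1.3 is to find one product measure for which such perturbations preserve convexity. The change of coordinates used for Theorem 1.4 is a continuous form of the stretched grid of Bukh, Matoušek and Nivasch (2011). The factor $\log^*n$ in Theorem 1.2 is not claimed to be optimal.

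## 2. Proof of Theorem 1.1

We first reduce the problem to one about Gaussian white noise (Lemmas 2.1–2.3). The main step, Lemma 2.5, then compares rectangles of width $r$ with rectangles of width $r^{1+\gamma/8}$. Throughout, $c$ denotes positive constants which may change from line to line and may depend on the data in (2) and (4).

Under (2), boundaries of convex sets are null sets by Fubini's theorem. The supremum defining $D_n$ may therefore be restricted to compact convex polygons with rational vertices. To see this, approximate the interior of $C$ from inside and the convex hull of the sample points in $C$ from outside. In particular, $D_n$ is measurable.

For a finite measure $\nu$ dominated as in (2), let $\Pi$ be a Poisson process with mean $\nu$, and put
$$\Phi(\nu)\equiv\mathbb E\sup_C|\Pi(C)-\nu(C)|.$$

**LEMMA 2.1.** *If $\nu\le\nu'$, then $\Phi(\nu)\le\Phi(\nu')$. Moreover, $|n\mathbb ED_n-\Phi(n\mu)|\le n^{1/2}$.*

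**PROOF.** For the first assertion, add an independent Poisson process with mean $\nu'-\nu$ and use Jensen's inequality. For the second, let $\Pi$ consist of $f_1,\dots,f_N$, where $N$ is an independent Poisson variable with mean $n$. Then $|\Pi(C)-n\mu_n(C)|\le|N-n|$. □

**LEMMA 2.2.** *Put $a_n\equiv n\mathbb ED_n$. For $x>0$,*
$$\mathbb P\Big(\max_{i\le n}iD_i\ge a_n+x\Big)\le e^{-2x^2/n}.\tag{5}$$
*If $a_n=O(n^{1/2}\log n)$, then $nD_n-a_n=O((n\log\log n)^{1/2})$ a.s.*

**PROOF.** Changing one observation changes $nD_n$ by at most 1. Hence $\mathbb E\exp(t(nD_n-a_n))\le\exp(t^2n/8)$ for all real $t$ (McDiarmid (1989)). Since $nD_n$ is a submartingale, Doob's inequality gives (5).

Let $n_k\equiv\lfloor\exp(k^{1/3})\rfloor$. By the exponential bound and the Borel–Cantelli lemma, eventually $|n_kD_{n_k}-a_{n_k}|\le(n_k\log k)^{1/2}$. Since $n_{k+1}-n_k=O(n_k/\log^2n_k)$, we have $a_{n_{k+1}-n_k}=O(n_k^{1/2})$. This bounds $|a_n-a_{n_k}|$ for $n_k\le n\le n_{k+1}$. Applying (5) to the observations in this block gives $|nD_n-n_kD_{n_k}|=O((n_k\log k)^{1/2})$ a.s., uniformly over the block. Finally, $\log k\sim3\log\log n_k$. □

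Let $W$ be white noise based on $\nu$, so that $W$ is centered Gaussian with $\mathbb EW(A)W(B)=\nu(A\cap B)$. Suprema of Gaussian families are understood as essential suprema. Write $\|\cdot\|_\psi$ for the Orlicz norm associated with $e^{x^2}-1$. We use three standard facts; see Ledoux and Talagrand (1991), Chapters 1, 11 and 14.

* **(G1)** If $X=\sup_t(g_t+b_t)<\infty$, with constants $b_t$ and jointly Gaussian centered $g_t$ of variance at most $s^2$, then $\|X-\mathbb EX\|_\psi\le cs$. The maximum modulus of $N\ge2$ variables of $\psi$-norm at most $s$ has $L^2$-norm at most $cs(\log N)^{1/2}$.
* **(G2)** If $N(\varepsilon)$ denotes the covering number for the distance $\|X_s-X_t\|_\psi$, then $\|\sup_{s,t}|X_s-X_t|\|_2\le c\int_0^\infty(\log N(\varepsilon))^{1/2}d\varepsilon$.
* **(G3)** Suppose that the members of a class of VC dimension at most $d$ agree outside a set of measure at most $s^2$. Its $L^2$ covering numbers are then at most $(2s/\varepsilon)^{c(d)}$ for $\varepsilon\le s$. Consequently, $\mathbb E\sup_B|W(B\cap E)|\le c(d)\nu(E)^{1/2}$ for any fixed $E$, when $B$ ranges over a class of VC dimension at most $d$.

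Let $\mathscr M_\gamma$ consist of the measures $\nu=\nu_1\otimes\nu_2$ with $\nu_i(I)\le|I|^\gamma$ for all intervals $I$. Their factors need not be probability measures. Let $\mathscr U$ be the class of convex functions on $\mathbb R$ with slopes in $[1,2]$, and let $\mathscr U_m$ consist of those which are affine between consecutive points of $2^{-m}\mathbb Z$. For $u\in\mathscr U$, denote by $u_m\in\mathscr U_m$ its linear interpolant at these points, and put $H(u)\equiv\{(x,y):y\le u(x)\}$. Define
$$A_\gamma(m)\equiv\sup_\nu\mathbb E\sup_{u\in\mathscr U_m}W(H(u)),$$
where $\nu$ ranges over the members of $\mathscr M_\gamma$ carried by $[0,1]\times[0,4]$. The inner supremum is nonnegative, so inserting absolute values at most doubles its mean.

**LEMMA 2.3.** *Under (2) and (4), for $n\ge2$,*
$$\mathbb ED_n\le cn^{-1/2}\big(1+A_\gamma(\lceil c\log n\rceil)\big).$$

**PROOF.** We may assume that $\nu=\nu_1\otimes\nu_2$ is carried by $[0,1]^2$, and consider only polygons $C$ in this square. By Lemma 2.1 it suffices to prove $\Phi(N^2\nu)\le cN(1+A_\gamma(m))$ for integers $N\ge2$, where $m=\lceil2\gamma^{-1}\log_2N\rceil$.

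As in Stute (1977), divide each side into $N$ intervals of equal measure. The resulting cells $P$ carry independent Poisson counts $\xi_P$ of mean 1. Put $g_P\equiv NW(P)$. Let $\partial_C$ be the set of cells meeting $\partial C$, and $\iota_C$ the set of the remaining cells contained in $C$.

Since $\partial C$ consists of four monotone arcs, $|\partial_C|\le8N$, and there are at most $e^{cN}$ possible sets $\partial_C$. Moreover, $\partial_C$ determines $\iota_C$: a cell outside $\partial_C$ belongs to $\iota_C$ precisely when its column contains cells of $\partial_C$ both above and below it. Exponential moments give
$$\mathbb E\max_C\sum_{P\in\partial_C}(\xi_P+1+|g_P|)\le cN.\tag{6}$$

For any family $\mathscr T$ of at least two sets of cells, including the empty set,
$$\mathbb E\max_{T\in\mathscr T}\Big|\sum_{P\in T}(\xi_P-1)\Big|\le c\,\mathbb E\max_{T\in\mathscr T}\Big|\sum_{P\in T}g_P\Big|+c\log|\mathscr T|.\tag{7}$$
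Indeed, Bernstein's inequality and generic chaining bound the left side by $c(\gamma_2(\mathscr T,\ell^2)+\gamma_1(\mathscr T,\ell^\infty))$, in Talagrand's notation. The first functional is comparable to the Gaussian expectation by the majorizing measure theorem, and the second is at most $c\log|\mathscr T|$. See Talagrand (2005), Sections 1.2 and 2.1.

Let $\overline W(B)$ be the conditional expectation of $W(B)$ given all the $g_P$. This is a signed measure whose $\nu$-density $\zeta$ equals $Ng_P$ on $P$, so $\mathbb E\max|\zeta|\le N^2$. By (6) and (7), it remains to show that
$$\mathbb E\sup_C|\overline W(C)|\le c(1+A_\gamma(m)).\tag{8}$$

Apart from axis-parallel edges, $\partial C$ consists of at most eight arcs, each of which becomes the graph of a convex function with slopes in $(0,1]$ after a symmetry of the square. Cutting along their chords leaves a polygon with at most twelve vertices, which is handled by (G3).

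Consider one such arc, with left endpoint $z$. For $i\ge0$, take the subarc with slopes in $(2^{-i-1},2^{-i}]$. It determines a cap, lying between the subarc and its chord, and a triangle, spanned by that chord and $z$. These caps and triangles partition the region cut off, up to null sets. The $i$th cap and triangle lie in one of the strips
$$\Sigma=[0,1]\times[l2^{-i},(l+2)2^{-i}],\qquad0\le l<2^i.$$

Stretch $\Sigma$ vertically onto $[0,1]\times[0,4]$. The measure on $\Sigma$ becomes $c2^{-i\gamma}$ times a member of $\mathscr M_\gamma$. The cap becomes $H(\max(u,\ell))\setminus H(u)$, where $\ell$ is the line through its chord and both $u$ and $\max(u,\ell)$ belong to $\mathscr U$. Replacing either function by its interpolant in $\mathscr U_m$ changes a set of measure at most $c2^{-i\gamma}N^{-2}$.

By Jensen's inequality, the bound for $\zeta$, and (G3), the expected supremum of $|\overline W|$ over these caps and triangles in a fixed $\Sigma$ is at most $c2^{-i\gamma/2}(1+A_\gamma(m))$. By (G1), maximizing over the strips adds at most $c(i+1)^{1/2}2^{-i\gamma/2}$. Summation over $i$ proves (8). □

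The next lemma deletes a small random part of each axis. This creates gaps on the first axis. On the second, it forces short intervals either to overlap very little or to coincide.

**LEMMA 2.4.** *Let $\Lambda$ exceed a suitable absolute constant, let $r'>0$, and let $\pi$ be a probability measure on $\mathbb R$. There are random numbers $\rho\le r'$ and $h=\rho/\Lambda\ge e^{-\Lambda/2}r'$, a random translate $G$ of $h\mathbb Z$, and random Borel sets $S_1\subset\mathbb R$, $S_2\subset\mathbb R\setminus G$ with the following properties.*

(a) *Every point belongs to $S_1\times S_2$ with probability $p\equiv1-\Lambda^{-1/2}$.*

(b) *$S_1$ consists of closed intervals of length $\rho-10h$, separated by gaps of length $10h$.*

(c) *If $Y,Y'$ are intervals of length at most $4\rho$ with endpoints in $G$, and $\pi(Y\cap Y'\cap S_2)>\Lambda^{-2}$, then $Y\cap S_2=Y'\cap S_2$.*

**PROOF.** Put $\rho_k\equiv r'\Lambda^{-3k}$ and $q_k(y)\equiv\pi[y-10\rho_k,y+10\rho_k]$. Choose $k$ uniformly from $0\le k<\lfloor\Lambda/(10\log\Lambda)\rfloor$, and let $\rho=\rho_k$. Given $k$, translate the pattern in (b) and the grid $h\mathbb Z$ independently and uniformly. Let $S_2$ consist of the points $y$ at distance greater than $10\rho_{k+1}$ from $G$ for which
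$$q_k(y)\le\Lambda^{-2}\quad\text{or}\quad q_{k+1}(y)>\tfrac12q_k(y).\tag{9}$$
As $q_k(y)$ is nonincreasing in $k$, (9) fails for at most $1+2\log_2\Lambda$ values of $k$. Hence $(x,y)$ is retained with a probability $p(y)\ge1-c(\log\Lambda)^2/\Lambda\ge p$.

Suppose that $|Y|\le4\rho$ and $\pi(Y)>\Lambda^{-2}$, and that $y,y'\in Y\cap S_2$ lie in different cells of $G$. Their neighborhoods of radius $10\rho_{k+1}$ are disjoint, and both lie within distance $10\rho$ of $y$ and of $y'$. The second alternative in (9) therefore gives both $q_{k+1}(y)>q_{k+1}(y')$ and the reverse inequality. This is impossible, so $Y\cap S_2$ lies in a single cell, which proves (c).

Finally, take an independent uniform variable $U$ and delete all $y$ with $U>p/p(y)$. This gives (a) and preserves (c). □

Fix $m$. For $u\in\mathscr U$, let $T_u(I)\le1$ be the increase of $u'$ over the interior of $I$. This quantity is superadditive in $I$, and $u$ differs on $I$ from its chord by at most $|I|T_u(I)$. For a closed rectangle $Q=I\times Y$, put
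$$V(Q,\theta)\equiv\sup_{u\in\mathscr U_m}\big[W(Q\cap H(u))-\theta T_u(I)\big].$$
Let $v(r)$ be the least number $v\ge1$ such that
$$\mathbb EV(Q,r^{\gamma/4})\le v\,\nu(Q)^{1/2}$$
whenever $\nu\in\mathscr M_\gamma$, $|I|\le r$ and $|Y|\le4r$. It is finite by (G3).

**LEMMA 2.5.** *There are $r_0\in(0,1)$ and $c$, depending only on $\gamma$, such that for $r\le r_0$ and $r'=r^{1+\gamma/8}$,*
$$v(r)\le\big(1+c(\log1/r)^{-1/2}\big)\big(v(r')+c\,v(r')^{-1/3}\big).$$

**PROOF.** Write $\theta=r^{\gamma/4}$, $\theta'=(r')^{\gamma/4}$, $\Lambda=\log(1/\theta)$ and $v'=v(r')$. Take $r_0$ so small that Lemma 2.4 applies, $p\ge\frac12$ and $\theta'\le\theta/4$. We may assume that $\nu$ is carried by $Q$ and that $w\equiv\nu(Q)^{1/2}>0$. Note that $w\le2\theta^4$.

Apply Lemma 2.4 with $\pi=\nu_2/\nu_2(Y)$. Since $r'=r\theta^{1/2}$, we have $h\ge\theta r$. By (a) and Jensen's inequality, $p\,\mathbb EV(Q,\theta)$ is at most the average of $\mathbb EV(Q,p\theta)$ computed for the restriction of $\nu$ to $S_1\times S_2$. Fix an outcome of the deletion, and from now on let $W$ be based on this restriction. It suffices to prove
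$$w^{-1}\mathbb EV(Q,p\theta)\le v'+c(v')^{-1/3}+c\Lambda^{-1/2}.\tag{10}$$
The restricted measure equals $w^2\sigma$, where $\sigma=\sigma_1\otimes\sigma_2$, and $\sigma_1=\nu_1|_{S_1}/\nu_1(I)$ and $\sigma_2=\pi|_{S_2}$ have mass at most 1.

*Chains of rectangles.* Let $I_l=[x_l,x_l']$ be the components of $I\cap S_1$, in increasing order. For $u\in\mathscr U_m$, let $Y_l$ be the smallest closed interval with endpoints in $G$ containing $[u(x_l)-h,u(x_l')+h]$. By (b), the $Y_l$ are disjoint and increasing, and $|Y_l|\le4\rho$. Call the rectangles $Q_l=I_l\times Y_l$ the chain $\Gamma$ of $u$. Put
$$B^-_\Gamma\equiv\bigcup_lI_l\times(-\infty,\min Y_l),\qquad B^+_\Gamma\equiv B^-_\Gamma\cup\bigcup_lQ_l.$$
We identify chains for which these sets have the same traces on $Q$.

Let $\mathscr G$ be the set of all chains, and $\mathscr L$ the set of chains of affine functions. There are at most $c/\theta$ columns and at most $c/\theta$ grid points in $Y$. Counting monotone sequences gives $\log|\mathscr G|\le c/\theta$.

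For affine $u$, $x\in I_l$ and $y\notin G$, membership of $(x,y)$ in $B^-_\Gamma$ means $y^+\le u(x_l)-h$, where $y^+$ is the next grid point above $y$. Thus these sets are inverse images of half-planes under a fixed map. The same is true of the $B^+_\Gamma$. Both classes have bounded VC dimension, and $\log|\mathscr L|\le c\Lambda$.

Define
$$X_\Gamma\equiv w^{-1}\Big[W(B^-_\Gamma)+\sum_lV(Q_l,\theta')\Big],\qquad L_\Gamma\equiv\sum_l\sigma(Q_l)^{1/2}.$$
Then $\mathbb EX_\Gamma\le v'L_\Gamma$, and $L_\Gamma\le1$ by the Cauchy–Schwarz inequality.

If $T_u(I)\le\the$, where $\the$ stands for $\theta$, then $u$ is within $h$ of its chord, and its graph over $I\cap S_1$ lies in the chain of that chord. Otherwise we use the chain of $u$ itself, together with $(p\theta-\theta')T_u(I)\ge\theta^2/4$. This gives
$$w^{-1}V(Q,p\theta)\le\max\Big\{\max_{\mathscr L}X_\Gamma,\ \max_{\mathscr G}X_\Gamma-\frac{\theta^2}{4w}\Big\}.\tag{11}$$

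*Increments.* Put $\widetilde X_\Gamma\equiv X_\Gamma-\mathbb EX_\Gamma$, and compare two chains $\Gamma,\Gamma'$. In a column where $Y_l\cap S_2=Y_l'\cap S_2$, the two variables $V$ cancel. In any other column, (c) gives
$$\sigma(Q_l)+\sigma(Q_l')\le\sigma(Q_l\triangle Q_l')+2\Lambda^{-2}\sigma_1(I_l).$$
Apply (G1) separately to the two sums of the uncancelled variables. We obtain
$$\|\widetilde X_\Gamma-\widetilde X_{\Gamma'}\|_\psi^2\le c\big[\sigma(B^-_\Gamma\triangle B^-_{\Gamma'})+\sigma(B^+_\Gamma\triangle B^+_{\Gamma'})+\Lambda^{-2}\big].\tag{12}$$

*Chains with $L_\Gamma$ near 1.* Let $\mathscr L(\delta)\equiv\{\Gamma\in\mathscr L:L_\Gamma\ge1-\delta\}$. For such a chain, with $\delta\le1$, put $\alpha_l=\sigma_1(I_l)$ and $\beta_l=\sigma_2(Y_l)$. Then
$$\sum_l(\sqrt{\alpha_l}-\sqrt{\beta_l})^2\le2\delta,\qquad\sum_l|\alpha_l-\beta_l|\le3\sqrt\delta,\qquad\sum_l\beta_l\ge L_\Gamma^2\ge1-2\delta.$$
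If $F$ is the distribution function of $\sigma_2$, it follows that
$$\Big|F(\min Y_l)-\sum_{i<l}\alpha_i\Big|\le5\sqrt\delta,\qquad\Big|F(\max Y_l)-\sum_{i\le l}\alpha_i\Big|\le5\sqrt\delta.$$
The $\alpha_i$ do not depend on $\Gamma$, and $F$ is continuous. Hence all the sets $B^-_\Gamma$, $\Gamma\in\mathscr L(\delta)$, agree outside one set of $\sigma$-measure at most $10\sqrt\delta$. The same holds for the $B^+_\Gamma$. For $\delta>1$ this conclusion is trivial.

Choose $\Gamma_0\in\mathscr L$ maximizing $L_\Gamma$. Let $M(\delta)$ be the maximum of $\widetilde X_\Gamma-\widetilde X_{\Gamma_0}$ over $\mathscr L(\delta)$, or zero if this set is empty. Let $M_*$ be the corresponding maximum over $\mathscr G$.

We apply (G2). For $\varepsilon\ge c/\Lambda$ the covering numbers are bounded by (12) and (G3), and for smaller $\varepsilon$ by $|\mathscr L|$. Thus, for $\delta\ge\Lambda^{-2}$,
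$$\|M(\delta)\|_2\le c(\delta^{1/4}+\Lambda^{-1/2})\le c\delta^{1/4}.\tag{13}$$
Also, $\mathbb EM_*^2\le c/\theta$ by (12) and (G1).

Put $\delta_0\equiv\max((v')^{-4/3},\Lambda^{-2})$. Sorting the chains in (11) according to $1-L_\Gamma$ gives
$$w^{-1}V(Q,p\theta)\le v'+\widetilde X_{\Gamma_0}+M(\delta_0)+\sum_{i\ge1}\big(M(2^i\delta_0)-2^{i-1}\delta_0v'\big)^++\Big(M_*-\frac{\theta^2}{4w}\Big)^+.$$
By (13) and the inequality $(x-a)^+\le x^2/(4a)$, the mean of the right side is at most
$$v'+c\delta_0^{1/4}+c(v')^{-1}\delta_0^{-1/2}+cw\theta^{-3}.$$
Since $w\le2\theta^4$, this proves (10). □

**PROOF OF THEOREM 1.1.** Let $r_j\equiv r_0^{(1+\gamma/8)^j}$. Since $v\ge1$, Lemma 2.5 implies
$$v(r_j)^{4/3}\le\big(1+c(1+\gamma/8)^{-j/2}\big)\big(v(r_{j+1})^{4/3}+c\big).$$
The product of the first factors converges. For $m\ge2$, some $j\le c\log m$ satisfies $r_j\le2^{-m}$. An interval of that length has at most one knot in its interior, so $v(r_j)\le c$ by (G3). Consequently, $v(r_0)\le c(\log m)^{3/4}$.

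Dividing $[0,1]\times[0,4]$ into $\lceil1/r_0\rceil^2$ rectangles and using $T_u\le1$, we obtain
$$A_\gamma(m)\le c(\log m)^{3/4}.$$
Lemma 2.3 gives the assertion in the mean, and Lemma 2.2 gives it almost surely. □

## 3. Proof of Theorem 1.2

Since the supports are bounded, we may take $\gamma=\frac12$. At this exponent, all but logarithmically many scales can be removed at bounded cost.

**LEMMA 3.1.** *Put $b\equiv\lceil9\log_2m\rceil$. For all large $m$,*
$$A_{1/2}(m)\le A_{1/2}(7b)+c.$$

**PROOF.** Let $\nu\in\mathscr M_{1/2}$ be carried by $[0,1]\times[0,4]$. We need only consider $u\in\mathscr U_m$ whose graphs meet this rectangle, since the traces of the other sets $H(u)$ also arise from affine functions. The functions considered are then uniformly bounded on bounded intervals.

For a dyadic interval $I\subset[0,1]$ of length $2^{-s}$, let $\Delta_I$ be the triangle over $I$ between $u_{s+1}$ and $u_s$. Its vertical and horizontal sections have length at most $|I|T_u(I)$. The triangles with $7b\le s<m$ partition $H(u_{7b})\setminus H(u)$ up to null sets. We show that the supremum over $u$ of $|\sum_IW(\Delta_I)|$ has bounded mean.

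Let $\Omega$ be the union of all open intervals $I$ with $\nu_1(I)>m^6|I|$. The elementary covering lemma for intervals gives $|\Omega|\le2m^{-6}$. Moreover,
$$\nu_1(I)\le m^6|I|\quad\text{whenever the closure of }I\text{ is not contained in }\Omega.\tag{14}$$
Let $\mathscr J_t$ be the set of components $J$ of $\Omega$ with $2^{-t-1}<|J|\le2^{-t}$. Put $t(x)=t$ on these components, and $t(x)=\infty$ off $\Omega$. Split a triangle of level $s$ into three parts:
$$\Delta_I^1:\ t(x)\le s,\qquad\Delta_I^2:\ t(x)>s+b,\qquad\Delta_I^3:\ s<t(x)\le s+b.$$

*The first two parts.* Fix $s$. The intervals $I$ with $\Delta_I^1\ne\emptyset$ have total length at most $5|\Omega|$. Integrating vertical sections and applying Hölder's inequality over these intervals gives
$$\sum_I\nu(\Delta_I^1)^{1/2}\le\sum_I\nu_1(I)^{1/2}|I|^{1/4}T_u(I)^{1/4}\le cm^{-3/2}.$$
By (14), an interval of length $a$ meeting $\{t(x)>s+b\}$ has $\nu_1$-measure at most $m^6(a+2^{1-s-b})$. Horizontal sections and the Cauchy–Schwarz inequality therefore give
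$$\sum_I\nu(\Delta_I^2)^{1/2}\le\sum_I\big[\nu_2(u(I))\,m^62^{-s}(T_u(I)+2^{1-b})\big]^{1/2}\le cm^{-3/2}.$$

Each set $B=\Delta_I^1$ or $\Delta_I^2$ is a triangle intersected with one of at most $2m$ fixed sets. By (G3), the class of all such $B$ has covering numbers at most $2m(c/\varepsilon)^c$. Cover it by $e^{cm}$ balls of radius $4^{-m}$, use (G2) in each ball, and then (G1) for the maximum over the balls. This yields
$$\mathbb E\sup_B\frac{|W(B)|}{\nu(B)^{1/2}+4^{-m}}\le cm^{1/2}.$$
There are at most $m$ levels and $2^m$ triangles. The first two parts thus contribute at most $c$.

*The third parts.* Fix $t$ with $7b<t\le m+b$. Over $J\in\mathscr J_t$, these parts combine into the region $B_J$ between $u_{s'}$ and $u_{s''}$, where $s'=\max(7b,t-b)$ and $s''=\min(t,m)$. Each of these functions has at most one knot in $J$. Hence $B_J$ belongs to a fixed class $\mathscr V$ of bounded VC dimension.

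Uniformly bounded, uniformly Lipschitz convex functions on a bounded interval have $\varepsilon$-entropy $O(\varepsilon^{-1/2})$ in the supremum norm (Bronshtein (1976)). We can therefore choose $\underline u,\overline u$ from a fixed family of $\exp(c2^{3t/4})$ functions so that, on $\Omega$,
$$u-2^{-3t/2}\le\underline u\le u,\qquad u_{s'}\le\overline u\le u_{s'}+2^{-3t/2}.$$
Let $E_J\supset B_J$ be the region over $J$ between $\underline u$ and $\overline u$. It lies within vertical distance
$$e_J\equiv2^{-3t/2}+\sup_J(u_{s'}-u)$$
of the graph of $u$. We have $|\mathscr J_t|\le2^{t+1}$, and a dyadic interval of level $s'$ meets at most $2^{b+2}$ members of $\mathscr J_t$. Hence
$$e_J\le2^{1+b-t},\qquad\sum_{J\in\mathscr J_t}e_J\le2^{1-t/2}+2^{2b+2-t}\le c2^{-t/2}.\tag{15}$$

If $(x,y)\in E_J$ and $y\notin u(J)$, then $x$ is within $e_J$ of an endpoint of $J$, and $y$ is within $e_J$ of the image of that endpoint. By (14) and the Hölder condition,
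$$\nu(E_J)\le\nu_1(J)\nu_2(u(J))+2m^6e_J^{3/2}.$$
Together with (14) and (15), this gives
$$\sum_{\mathscr J_t}\nu(E_J)\le cm^62^{b-t},\qquad\sum_{\mathscr J_t}\nu(E_J)^{1/2}\le\sum_{\mathscr J_t}[\nu_1(J)\nu_2(u(J))]^{1/2}+cm^32^{-t/8}.\tag{16}$$

The variable $\sum_{\mathscr J_t}\sup_{B\in\mathscr V}|W(B\cap E_J)|$ depends on $u$ only through $(\underline u,\overline u)$. By (G3), its mean is at most $c\sum_{\mathscr J_t}\nu(E_J)^{1/2}$. By (G1) and (16), its largest deviation from its mean, over all pairs which occur, has expectation at most $cm^32^{b/2-t/8}$.

Now sum over $t$. For each $u$, the Cauchy–Schwarz inequality bounds $\sum_J[\nu_1(J)\nu_2(u(J))]^{1/2}$ by $\sqrt2$. The remaining terms sum to at most $cm^32^{-3b/8}\le c$. □

**PROOF OF THEOREM 1.2.** Iterating Lemma 3.1 gives $A_{1/2}(m)=O(\log^*m)$. The bound for $\mathbb ED_n$ follows from Lemma 2.3. In particular, $a_n=o((n\log\log n)^{1/2})$.

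For $q>1$, apply (5) along $n=\lfloor q^k\rfloor$ with $x=q(\frac12n\log\log n)^{1/2}$. The probabilities are summable, so the left side of (1) is at most $q^{3/2}/2$. Let $q\downarrow1$. The reverse inequality is the classical L.I.L. for a half-plane of measure $\frac12$. □

## 4. Proof of Theorem 1.3

We use a Cantor measure built from long arithmetic progressions with smoothly varying weights. Its gaps allow a curve to be shifted independently over each cluster without losing convexity. The weights make a relative shift $\varepsilon$ cost only a proportion $O(\varepsilon^2)$ of the gains at later stages.

Put $a\equiv1/\gamma>2$. For a large integer $K$, define
$$N_j\equiv2^{K^j},\quad l_j\equiv N_j^{-a}\quad(j\ge0),\qquad g_j\equiv l_{j-1}/N_j\quad(j\ge1).$$
Then
$$\eta\equiv\sum_{j\ge1}l_j/g_j^2=\sum_{j\ge1}N_j^{-(a-2-2a/K)}\longrightarrow0\quad\text{as }K\to\infty.\tag{17}$$
This is where $\gamma<\frac12$ is needed. Fix $K\ge2$ so that $\eta<\frac18$ and $\eta$ is small enough for Lemma 4.2 below.

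Let $\xi_1,\xi_2,\dots$ be independent, with
$$\mathbb P(\xi_j=i)=p_j(i)\equiv\frac2{N_j}\sin^2\frac{\pi i}{N_j},\qquad1\le i<N_j.$$
Here and in (18), $\pi$ is the usual number. Extend $p_j$ by zero, and let $\sigma$ be the distribution of $\sum_j\xi_jg_j$.

For a word $\alpha=(\alpha_1,\dots,\alpha_j)$ of admissible digits, put $x_\alpha\equiv\sum_{i\le j}\alpha_ig_i$ and $I_\alpha\equiv[x_\alpha,x_\alpha+l_j]$. These intervals are nested and lie in $[0,1]$. The points $x_\alpha$ of level $j$ are at least $g_j$ apart.

**LEMMA 4.1.** *We have $\sigma(I)\le8|I|^\gamma$ for every interval $I$. For $1\le d\le N_j$,*
$$\sum_{|i-i'|<d}p_j(i)p_j(i')\ge\frac d{2N_j},\qquad\sum_i\sqrt{p_j(i)p_j(i\pm d)}\ge1-\frac{\pi^2d^2}{N_j^2}.\tag{18}$$

**PROOF.** If $l_j\le|I|<l_{j-1}$, then $I$ meets at most $|I|/g_j+2$ intervals of level $j$. Each has measure at most $4/(N_{j-1}N_j)$. Thus
$$\sigma(I)\le4|I|l_{j-1}^{\gamma-1}+4l_j^\gamma\le8|I|^\gamma.$$
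The case $|I|\ge l_0$ is immediate.

For the first inequality in (18), divide the digits into at most $2N_j/d$ consecutive blocks of at most $d$ elements, and apply the Cauchy–Schwarz inequality to their probabilities. For the second, shifting the unit vector $\sqrt{p_j}$ by one place changes it by at most $\sqrt2\pi/N_j$ in $\ell^2$. A shift by $d$ places changes it by at most $d$ times as much. □

Let $f(z)\equiv(z+z^2)/2$.

**LEMMA 4.2.** *Fix $J$. To each word $\alpha$ of length $j$, $1\le j<J$, assign an integer $s(\alpha)$ with $|s(\alpha)|\le N_{j+1}$. Put $s=0$ on all other words. There is a closed convex set $C$ such that, for points $x,z$ with digits $(\alpha_j),(\beta_j)$, we have $(x,f(z))\in C$ precisely when the sequence*
$$\beta_j-\alpha_j-s(\alpha_1,\dots,\alpha_{j-1}),\qquad j\ge1,\tag{19}$$
*vanishes or has a positive first nonzero term.*

**PROOF.** Fix a smooth function $\chi$ equal to 1 on $[-\frac14,\frac14]$ and to 0 outside $(-\frac12,\frac12)$. Put
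$$\varphi(x)\equiv x+\sum_{j=1}^{J-1}\sum_{|\alpha|=j}s(\alpha)g_{j+1}\,\chi\Big(\frac{x-x_\alpha}{g_j}\Big).$$
The terms of level $j$ have nonoverlapping supports, and their coefficients have modulus at most $l_j$. Hence $|\varphi(x)-x|$, $|\varphi'-1|$ and $|\varphi''|$ are bounded by an absolute constant times $\eta$. By (17) we may take all three to be at most $\frac1{10}$. On $[0,1]$,
$$(f\circ\varphi)''=(\varphi')^2+(\tfrac12+\varphi)\varphi''>0.$$
Thus $C\equiv\{(x,y):0\le x\le1,\ y\ge f(\varphi(x))\}$ is convex.

Since $f$ increases on $(-\frac12,\infty)$, the condition $(x,f(z))\in C$ means $z-\varphi(x)\ge0$. Now $z-\varphi(x)$ is the sum of the integers (19) multiplied by $g_j$. The terms after the $j$th have total modulus at most
$$\sum_{i>j}2N_ig_i\le4l_j<g_j.$$
The first nonzero term therefore determines the sign. □

Write $\sigma'$ for the image of $\sigma$ under $f$.

**LEMMA 4.3.** *For all large $t$,*
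$$\Phi(t\,\sigma\otimes\sigma')\ge ct^{1/2}(\log\log t)^{3/4}.$$

**PROOF.** Let $J$ be the largest integer with $N_J^{12}\le t$, so that $J\asymp\log\log t$. In the coordinates $(x,z)$, put $\nu=\sigma\otimes\sigma$, and let $Z$ be a Poisson process with mean $t\nu$, minus its mean. A *box of level $j$* is a set $Q=I_\alpha\times I_\beta$ with $|\alpha|=|\beta|=j$. Let $Q(d)$ be the union of its subboxes $I_{\alpha i}\times I_{\beta i'}$ with $i'-i=d$.

Put $j_0\equiv\lceil J/2\rceil$. For a box $Q$ of level $j$, $j_0\le j<J$, define
$$d_j\equiv\Big\lfloor\frac{N_{j+1}}{4\sqrt J}\Big\rfloor,\qquad M_Q\equiv\sum_{|d|<d_j}Z(Q(d)).$$
For large $t$ we have $d_j\ge N_{j+1}/(8\sqrt J)\ge1$. Since $p_i\ge N_i^{-3}$ on admissible digits, the variance of $M_Q$ is at least $t\prod_{i\le J}N_i^{-6}\ge1$.

A centered Poisson variable of variance $v\ge1$ has fourth moment at most $4v^2$. By Hölder's inequality, its positive part has mean at least $\sqrt v/4$. The first part of (18) therefore gives
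$$\mathbb EM_Q^+\ge ct^{1/2}J^{-1/4}\nu(Q)^{1/2}.\tag{20}$$

Declare all the boxes $I_\alpha\times I_\alpha$ of level $j_0$ *active*. If $Q=I_\alpha\times I_\beta$ is active at level $j<J$, put
$$s(\alpha)\equiv\begin{cases}-d_j,&M_Q>0,\\ d_j,&M_Q\le0,\end{cases}$$
and declare the subboxes in $Q(s(\alpha))$ active. Each word $\alpha$ occurs as the first coordinate of at most one active box. Put $s=0$ wherever it has not been defined.

By the second part of (18), the sum of $\nu(Q)^{1/2}$ over the active boxes is multiplied by at least $1-1/J$ at each step. Initially it equals 1. Hence, for every outcome and every $j_0\le j\le J$,
$$\sum_{Q\text{ active at level }j}\nu(Q)^{1/2}\ge\tfrac12.\tag{21}$$

The event that a given box $Q$ is active depends only on the process outside $Q$. Indeed, if $Q$ can be active at all, it lies in $Q'(\pm d_j)$ for each ancestor $Q'$ of level $j\ge j_0$. The decision at $Q'$ uses only the sets $Q'(d)$ with $|d|<d_j$.

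Let $C$ be given by Lemma 4.2, and put $B\equiv\{(x,z):(x,f(z))\in C\}$. On the support of $\nu$, the set $B$ is the disjoint union of:

* a fixed union of off-diagonal boxes of level $j_0$;
* the set $\bigcup_{d>s(\alpha)}Q(d)$ for each active box $Q$ of level less than $J$;
* the subset $\{z-x_\beta\ge x-x_\alpha\}$ of each active box of level $J$.

By the independence just noted, the first and third kinds contribute zero to $\mathbb EZ(B)$. An active box of the second kind contributes
$$\sum_{d>d_j}Z(Q(d))+\mathbf 1_{\{M_Q>0\}}\big(M_Q+Z(Q(d_j))\big).$$
This variable is independent of the activity of $Q$ and has mean $\mathbb EM_Q^+$. From (20) and (21),
$$\mathbb EZ(B)=\sum_{j=j_0}^{J-1}\ \sum_{Q\text{ of level }j}\mathbb P(Q\text{ active})\,\mathbb EM_Q^+\ge ct^{1/2}J^{3/4}.$$
Since $C$ is convex for every outcome, the lemma follows. □

**PROOF OF THEOREM 1.3.** Take the measure $\pi\equiv(\sigma+\sigma')/2$. Since $f$ maps $[0,1]$ onto itself with $f'\ge\frac12$, Lemma 4.1 gives the Hölder condition for $\pi$. We have $\pi\otimes\pi\ge\frac14\sigma\otimes\sigma'$. Lemmas 2.1 and 4.3 therefore give
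$$n\mathbb ED_n\ge cn^{1/2}(\log\log n)^{3/4}$$
for all large $n$. By Theorem 1.1, Lemma 2.2 applies. Its error term is of smaller order, which proves the almost sure assertion. □

## 5. Proof of Theorem 1.4

A compact convex set is its bounding rectangle with four disjoint corner regions removed. After suitable reflections, the rectangle and each corner region are differences of two lower layers. Furthermore, $\nu_1\otimes\nu_2$ is the image of $\lambda$ under a coordinatewise nondecreasing map. Thus (3) gives the asserted upper bound for $\mathbb ED_n(\nu_1\otimes\nu_2)$. Lemma 2.1 extends it to $\mu$, and Lemma 2.2 makes it almost sure.

For the lower bound, let $\pi_M$ be the distribution of $e^{M(U-1)}$, where $U$ is uniform on $[0,1]$. Given a lower layer $A\subset[0,1]^2$, define the closed convex set
$$C\equiv\bigcap_{z\in A}\big\{x:e^{M(1-z_1)}x_1+e^{M(1-z_2)}x_2\ge3\big\}.$$
Let $B\subset[0,1]^2$ be its inverse image under $z\mapsto(e^{M(z_1-1)},e^{M(z_2-1)})$. Then $B$ is disjoint from $A$.

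Put $\varepsilon=(\log3)/M$. If $y\in[0,1]^2\setminus A$ and $z\in A$, some coordinate of $y$ exceeds the corresponding coordinate of $z$. Hence $y+(\varepsilon,\varepsilon)$ belongs to $B$ whenever it lies in the square. Consequently,
$$\lambda(B)-\lambda_n(B)\ge\lambda_n(A)-\lambda(A)-3/M.$$
By complementation and reflection, the two one-sided suprema in (3) have the same distribution. Lemma 2.1 now gives
$$\Phi(n\,\pi_M\otimes\pi_M)\ge cn^{1/2}(\log n)^{3/4},\qquad n_0\le n\le M,\tag{22}$$
with absolute constants $c$ and $n_0$.

We may assume that $\varepsilon_n\ge(\log n)^{-1/2}$ for $n\ge2$. Choose increasing integers $M_0,M_1,\dots$ such that $M_{i-1}\ge16^i$ and $\varepsilon_n\le4^{-i}$ for $n>M_{i-1}$. Put
$$\pi\equiv\sum_{i\ge1}2^{-i}\pi_{M_i},\qquad\mu\equiv\pi\otimes\pi.$$
For large $i$ and $M_{i-1}<n\le M_i$, apply (22) with $M=M_i$ and $\lfloor4^{-i}n\rfloor$ in place of $n$. By Lemma 2.1,
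$$\Phi(n\mu)\ge c2^{-i}n^{1/2}(\log n)^{3/4}\ge c2^i\varepsilon_nn^{1/2}(\log n)^{3/4}.$$
The errors in Lemmas 2.1 and 2.2 are $o(\varepsilon_nn^{1/2}(\log n)^{3/4})$, and $i\to\infty$ with $n$. This proves the theorem. □
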